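# A BHEP test for multivariate normality with finite-sample level on data missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A BHEP test for multivariate normality is constructed for data that are missing at random. The missingness mechanism is unknown and may be non-monotone and discontinuous. The test keeps its level for every sample size, every normal distribution and every such mechanism. If complete cases occur with positive probability, an almost sure limit and limiting null distributions are obtained, and the level is attained asymptotically, uniformly in the mechanism. Without any moment condition, the test is then consistent against every alternative that a valid test can detect. With a fixed smoothing parameter, it has power against root-$n$ alternatives. With a growing one, it attains the complete-data minimax separation rate for compactly supported Sobolev perturbations.

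## 1 Introduction

Whether an entry of a data vector is recorded often depends on the entries that have been recorded. Likelihood and imputation methods for such data commonly assume multivariate normality, so this assumption should be testable in the same situation. For complete data, the BHEP test of Baringhaus and Henze (1988) is available, with a smoothing parameter as in Henze and Zirkler (1990). Aleksić and Milošević (2024) study it for data missing completely at random (MCAR) and leave open its calibration for data missing at random (MAR).

Gaigall and Wübbolding (2026a) design a BHEP statistic for incomplete data; see also Gaigall and Wübbolding (2026b). Their Theorems 2 and 3 give an almost sure limit and a limiting null distribution. They assume MCAR, finite second moments and a positive probability of complete cases. The limiting distribution depends on unknown parameters, and a bootstrap is proposed without a proof of validity.

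The closest work under MAR is Morikawa, Kano and Sugasawa (2026). They use a fixed kernel to compare the conditionally completed distribution with a fitted model. Their Theorem 3 gives limits under the null hypothesis and under local alternatives, and a bootstrap that is asymptotically valid at a fixed distribution. It gives consistency if the pseudo-true parameter is unique and regular and leaves a positive discrepancy. For density estimation under non-monotone MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain complete-data rates up to logarithms.

We extend the two limit theorems of Gaigall and Wübbolding (2026a) from MCAR to MAR. This needs a different statistic, because theirs can diverge under the null hypothesis. To our knowledge, the following properties of the new test have not been obtained for this problem before.

1. The level holds for every sample size and every MAR mechanism, and it is asymptotically attained, uniformly in the mechanism (Theorem 4).
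2. The alternatives against which the test is consistent are characterized exactly, without moment conditions (Theorems 2 and 4).
3. The complete-data minimax rate $n^{-2s/(4s+d)}$ is attained without any smoothness of the mechanism. Adaptation to $s$ costs only an iterated logarithm (Theorem 6).

The construction uses several known ideas. Completing the data under the model appears in Gourieroux et al. (1987) and in Morikawa et al. (2026). Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994); see also Dufour (2006). Chaudhuri and Zivot (2011) combine this with an orthogonalized statistic to avoid asymptotic conservatism. Li and Yuan (2024) prove the optimality of Gaussian kernels with shrinking bandwidth for complete data.

Section 2 describes the setting, Section 3 a confidence set and Section 4 the test statistic. Limit theorems follow in Section 5. The level is treated in Section 6 and the power in Section 7. The proofs are collected in Appendix A.

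## 2 Testing problem and incomplete data setting

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$. Let $\Theta$ be the set of pairs $\vartheta=(\mu,L)$ with $\mu\in\mathbb R^d$ and $L$ lower triangular with positive diagonal. It is open in $\mathbb R^k$, $k=d(d+3)/2$. We identify $\vartheta$ with the map $z\mapsto\mu+Lz$ and write $g_\vartheta$ for the density of $\mathcal N_d(\mu,LL^\top)$. The testing problem is
$$H_0:\ X\text{ has density }g_\vartheta\text{ for some }\vartheta\in\Theta\qquad\text{vs.}\qquad H_1:\ H_0\text{ is false}.$$

A random vector $I\in\{0,1\}^d$ marks the observed entries. The sample consists of independent copies $O_1,\dots,O_n$ of $O=(I,I\odot X)$, where $\odot$ is the entrywise product. For $a\in\{0,1\}^d$, we write $x_a$ for the subvector, $L_a$ for the rows and $f_a$ for the marginal density selected by $a$. Put $\mathbf 1=(1,\dots,1)^\top$.

A *mechanism* is a family $m=(m_a)$ of Borel functions $m_a:\mathbb R^d\to[0,1]$ such that $m_a(x)$ depends only on $x_a$ and $\sum_am_a=1$. The first assumption is MAR; compare Rubin (1976).

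**Assumption 1.** There is a mechanism $m$ with $P(I=a\mid X)=m_a(X)$ for all $a$.

**Assumption 2.** $P(I=\mathbf 1)>0$.

**Example 1.** (a) Constant functions $m_a$ give the MCAR setting of Gaigall and Wübbolding (2026a).

(b) Let $X$ be standard normal in $\mathbb R^2$. Suppose that $X(1)$ is always observed and that $X(2)$ is observed if and only if $X(1)>0$. The estimators of Gaigall and Wübbolding (2026a) converge to the true mean, covariance matrix and pattern probabilities. In the limit, their fitted distribution gives mass $1/4$ to $\{x(1)<0,\ x(2)\ne0\}$, whereas $I\odot X$ never lies in this set. Their statistic therefore grows linearly in $n$ although $H_0$ holds.

We write $Q(F,m)$ for the distribution of $O$ if $X$ has distribution or density $F$ and the mechanism is $m$. Let $\mathfrak Q_0$ be the set of all $Q(g_\vartheta,m)$. For uniform statements, fix a compact set $\Theta_0\subset\Theta$ and $\varepsilon\in(0,1]$, and put
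$$\mathfrak N=\Big\{(\vartheta,m):\ \vartheta\in\Theta_0,\ \int m_{\mathbf 1}g_\vartheta\ge\varepsilon\Big\}.$$

## 3 Parameter estimation

We estimate $\vartheta$ by a set. Let $\xi_1,\dots,\xi_n$ be independent standard normal vectors in $\mathbb R^d$, independent of the data. For a generic pair $(O,\xi)$, define
$$Y(\vartheta)=\xi+L_I^\top(L_IL_I^\top)^{-1}(X_I-\mu_I-L_I\xi),$$
with $Y(\vartheta)=\xi$ if $I=0$. This is the observation after imputation and standardization under $\vartheta$. For a complete case, $Y(\vartheta)=\vartheta^{-1}(X)$. Let $Y_i(\vartheta)$ be computed from $(O_i,\xi_i)$, with the same $\xi_i$ for all $\vartheta$.

For $\beta>0$, let $\mathbb H_\beta$ be the real $L^2$ space of $\mathcal N_d(0,\beta^2\mathbf I_d)$, with norm $|\cdot|_\beta$. Define elements of this space by
$$\psi(y)(t)=\cos\langle t,y\rangle+\sin\langle t,y\rangle,\qquad\psi_0(t)=e^{-|t|^2/2}.$$
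Then $\langle\psi(y),\psi(z)\rangle_\beta=K_\beta(y-z)$ with $K_\beta(y)=e^{-\beta^2|y|^2/2}$.

We reserve the last $\ell$ observations, $0\le\ell\le\sqrt n$, for Section 4. With $n\ge2$ and $N=n-\ell$, put
$$V_n(\vartheta)=\frac1{\sqrt N}\sum_{i=1}^N\big(\psi(Y_i(\vartheta))-\psi_0\big),\qquad C_n=\big\{\vartheta\in\Theta:\ |V_n(\vartheta)|_1\le1+\sqrt{\log n}\big\}.$$

**Theorem 1.** *Suppose that $X$ has density $g_\vartheta$ and that Assumption 1 holds. Then $Y_1(\vartheta),\dots,Y_n(\vartheta)$ are independent and standard normal, and $P(\vartheta\in C_n)\ge1-1/n$. Uniformly over $\mathfrak N$, the probability that $C_n$ lies in the ball of radius $\delta_n=\log n/\sqrt n$ about $\vartheta$ tends to one.*

## 4 Test statistic

Let $\widehat\Pi(\vartheta)$ be the orthogonal projection in $\mathbb H_\beta$ onto the orthogonal complement of the $k$ partial derivatives of $\vartheta\mapsto\sum_{i>N}\psi(Y_i(\vartheta))$. For $\ell=0$, it is the identity. The projection removes the directions in which $V_n$ moves with $\vartheta$, which depend on the unknown mechanism. With $\inf\emptyset=\infty$, define
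$$T_n(\vartheta)=|\widehat\Pi(\vartheta)V_n(\vartheta)|_\beta^2,\qquad T_n=\inf_{\vartheta\in C_n}T_n(\vartheta).$$
We consider two choices of the tuning parameters.

- **Case (A).** $\beta$ is fixed and $\ell=\lfloor\sqrt n\rfloor$.
- **Case (B).** $\ell=0$ and $n^{b_1}\le\beta\le n^{b_2}$ for large $n$, where $0<b_1\le b_2<\min(1/2,2/d)$.

For $\ell=0$, the usual BHEP formula applies:
$$T_n(\vartheta)=\frac1n\sum_{i,j=1}^nK_\beta\big(Y_i(\vartheta)-Y_j(\vartheta)\big)-\frac2{(1+\beta^2)^{d/2}}\sum_{i=1}^n\exp\Big(-\frac{\beta^2|Y_i(\vartheta)|^2}{2(1+\beta^2)}\Big)+\frac n{(1+2\beta^2)^{d/2}}.$$

## 5 Asymptotic results

Put $M(\vartheta)=\mathrm E\psi(Y(\vartheta))-\psi_0$. The almost sure limit needs no moments, and its first part does not need MAR.

**Theorem 2.** *Under Assumption 2,*
$$\frac1n\inf_{\vartheta\in\Theta}|V_n(\vartheta)|_1^2\overset{a.s.}\longrightarrow\kappa=\inf_{\vartheta\in\Theta}|M(\vartheta)|_1^2,$$
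*and $\kappa=0$ if and only if $\mathcal L(O)\in\mathfrak Q_0$. If Assumption 1 holds with $m_{\mathbf 1}(X)>0$ almost surely, then $\kappa=0$ under $H_0$ and $\kappa>0$ under $H_1$.*

Given $(\vartheta,m)$ and $w\in L^2(g_\vartheta)$, define
$$Bw(X)=\mathrm E\big(\mathrm E(w(X)\mid O)\mid X\big),\qquad\Gamma w=\mathrm E\big(\psi(\vartheta^{-1}(X))\,Bw(X)\big),$$
where $X$ has density $g_\vartheta$ and the mechanism is $m$. Let $S=\nabla_\vartheta\log g_\vartheta$, and let $\Pi$ project onto the orthogonal complement of $\Gamma S(1),\dots,\Gamma S(k)$ in $\mathbb H_\beta$. Let $V$ be a centered Gaussian element of $\mathbb H_\beta$ with covariance function $e^{-|t-t'|^2/2}-e^{-(|t|^2+|t'|^2)/2}$.

**Theorem 3.** *Suppose that $H_0$ and Assumptions 1 and 2 hold.*

*(a) In case (A), $T_n\overset d\longrightarrow|\Pi V|_\beta^2$.*

*(b) In case (B), the limit is distribution-free:*
$$\frac{(2\beta)^{d/2}}{\sqrt2}\,(T_n-1)\overset d\longrightarrow\mathcal N(0,1).$$
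*This convergence is uniform over $\mathfrak N$ in the Kolmogorov distance.*

## 6 Monte-Carlo procedure

Let $V_n^*$ be defined like $V_n(\vartheta)$, but from $N$ new independent standard normal vectors. Let $P^*$ denote probability with respect to these vectors alone. With $\sup\emptyset=0$, put
$$p_n(\vartheta)=P^*\big(|\widehat\Pi(\vartheta)V_n^*|_\beta^2\ge T_n(\vartheta)\big),\qquad p_n=\frac1n+\sup_{\vartheta\in C_n}p_n(\vartheta).$$
As a supremum of a jointly Borel function, $p_n$ is universally measurable. The test rejects $H_0$ at level $\alpha$ if $p_n\le\alpha$.

No missingness pattern has to be simulated. For $\ell=0$, the statistic $T_n$ is simply compared with a complete-data quantile that depends only on $n,d,\beta$ and $\alpha$. The following is our main result.

**Theorem 4.** *(a) Under $H_0$ and Assumption 1,*
$$P(p_n\le\alpha)\le\alpha$$
*for all $n,d,\beta,\ell$ and $\alpha\in(0,1)$. The mechanism may differ between observations, and Assumption 2 is not required.*

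*(b) In cases (A) and (B),*
$$\sup_{(\vartheta,m)\in\mathfrak N}\ \sup_{\alpha\in(0,1)}|P(p_n\le\alpha)-\alpha|\longrightarrow0.$$

*(c) Under Assumption 2, if $\mathcal L(O)\notin\mathfrak Q_0$, then almost surely $p_n=1/n$ for all large $n$.*

The class of alternatives in (c) cannot be enlarged under Assumption 2. Indeed, every test with property (a) rejects with probability at most $\alpha$ if $\mathcal L(O)\in\mathfrak Q_0$.

The test is randomized through $\xi_1,\dots,\xi_n$. It also requires an optimization over $C_n$, whose computational cost is not studied here.

## 7 Power

With fixed $\beta$, the test has power against every bounded root-$n$ perturbation against which some valid test has power.

**Theorem 5.** *Consider case (A), and fix $(\vartheta,m)$ with $\int m_{\mathbf 1}g_\vartheta>0$. Let the mechanism be $m$ and let $X$ have density $g_\vartheta(1+h/\sqrt n)$, where $h$ is bounded and $\int hg_\vartheta=0$. Then*
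$$T_n\overset d\longrightarrow|\Pi V+\Pi\Gamma h|_\beta^2.$$
*If $\Pi\Gamma h\neq0$, the limiting power exceeds $\alpha$. If $\Pi\Gamma h=0$, no sequence of tests with property (a) of Theorem 4 has limiting power above $\alpha$.*

Now fix $R>0$ and $s>0$ with $4s+d>4$. This inequality always holds if $d\ge4$ or $s>1/2$. Let $\|\cdot\|_p$ be the Lebesgue $L^p$ norm, and put $\|u\|_{(s)}^2=\int(1+|t|^2)^s|\widehat u(t)|^2\,\mathrm dt$. Let $\mathfrak F(\varrho)$ consist of all pairs $(f,m)$ such that

- $f=g_\vartheta+u$ is a density and $\vartheta\in\Theta_0$;
- $u$ vanishes outside $\{|x|\le R\}$, with $\|u\|_\infty\le R$, $\|u\|_{(s)}\le R$ and $\|u\|_2\ge\varrho$;
- $m$ is a mechanism with $m_{\mathbf 1}\ge\varepsilon$ on $\{|x|\le2R\}$.

For adaptation, let $\mathcal B_n=\{1,2,4,\dots\}\cap[1,\sqrt n]$. Put $p_n^{\rm ad}=|\mathcal B_n|\min_{\beta\in\mathcal B_n}p_{n,\beta}$, where $p_{n,\beta}$ is $p_n$ with $\ell=0$ and smoothing parameter $\beta$.

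**Theorem 6.** *(a) Let $\ell=0$ and $\beta=n^{2/(4s+d)}$. If $\varrho_nn^{2s/(4s+d)}\to\infty$, then*
$$\inf_{\mathfrak F(\varrho_n)}P(p_n\le\alpha)\longrightarrow1.$$

*(b) If $\varrho_nn^{2s/(4s+d)}\to0$, then the smallest power over $\mathfrak F(\varrho_n)$ of any level-$\alpha$ test is at most $\alpha+o(1)$. This holds even for complete data and known $\vartheta$.*

*(c) The $p$-value $p_n^{\rm ad}$, which does not depend on $s$, has property (a) of Theorem 4. If $\varrho_n(n/\sqrt{\log\log n})^{2s/(4s+d)}\to\infty$, then $\inf_{\mathfrak F(\varrho_n)}P(p_n^{\rm ad}\le\alpha)\to1$.*

Part (b) follows the classical argument of Ingster (1987). The iterated logarithm in (c) also occurs for complete data; see Ingster (2000). Parts (a) and (c) do not follow from the complete-data theory, because the density of the imputed observations inherits the irregularity of $m$. Lemma 5 shows that a fixed fraction of the signal nevertheless stays at low frequencies.

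## A Proofs

The positive constants $c,C$ do not depend on $n$ and may change from line to line. Uniform statements are proved by showing that every sequence of distributions has a subsequence along which the claim holds. We start with three general facts.

First, let $r_a\ge0$ be functions of $x_a$ with $\sum_ar_a=1$ almost everywhere. Then they agree almost everywhere with a mechanism. For $a\ne\mathbf 1$, replace $r_a(x)$ by the lower limit of its averages over shrinking cubes centered at $x$. These functions sum to at most one everywhere, and $r_{\mathbf 1}$ is defined as the remainder.

Second, let $G$ be a smooth random field on a closed ball of radius $\delta$ in $\mathbb R^k$, with values in a separable Hilbert space. Sobolev's inequality, applied to each coordinate, gives
$$\mathrm E\sup_\vartheta|G(\vartheta)|^2\le C\sum_{|j|\le k}\delta^{2|j|}\sup_\vartheta\mathrm E|\partial^jG(\vartheta)|^2,\tag{A.1}$$
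where $j$ is a multi-index and $C$ depends only on $k$.

Third,
$$\sup_{\vartheta\in\Theta}|N^{-1/2}V_n(\vartheta)-M(\vartheta)|_1\longrightarrow0\tag{A.2}$$
almost surely, and in probability uniformly in $\mathcal L(O)$. To see this, let $\nu$ be the difference between the empirical and the true distribution of $Y(\vartheta)$. The squared norm in (A.2) equals $\iint K_1(y-z)\,\mathrm d\nu(y)\,\mathrm d\nu(z)$. Since $K_1$ is a mixture of indicators of balls, this is at most $2\sup|\nu(A)|$ over all balls $A$. For each pattern, the event $\{Y(\vartheta)\in A\}$ is a quadratic inequality in $(X_I,\xi)$. These events form a Vapnik–Chervonenkis class, which proves (A.2).

**Lemma 1.** *Given $O=(a,a\odot x)$, the vector $\vartheta(Y(\vartheta))$ has the conditional distribution under $g_\vartheta$ given the coordinates $x_a$. Hence, under $Q(f,m)$, its density is*
$$g_\vartheta\sum_am_a\frac{f_a}{g_{\vartheta,a}}.\tag{A.3}$$
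*If $f=g_\vartheta$, then $(O,\vartheta(Y(\vartheta)))$ and $(O,X)$ have the same distribution. The operator $B$ is a contraction of $L^2(g_\vartheta)$ with $Bw=\sum_am_a(wg_\vartheta)_a/g_{\vartheta,a}$ and*
$$\int w\,Bw\,g_\vartheta=\mathrm E\big(\mathrm E(w(X)\mid O)^2\big)\ge\int m_{\mathbf 1}w^2g_\vartheta.\tag{A.4}$$
*Moreover, $\Gamma w=0$ if and only if $\mathrm E(w(X)\mid O)=0$.*

*Proof.* The matrix $P_a=L_a^\top(L_aL_a^\top)^{-1}L_a$ is an orthogonal projection. For a standard normal vector $Z$, the condition $\mu_a+L_aZ=x_a$ fixes $P_aZ$ and leaves the independent part $Z-P_aZ$ free. This gives the first claim and (A.3).

Since $m_a$ depends only on $x_a$, conditioning additionally on $I=a$ does not change the distribution of $X$ given $X_a$. This gives the distributional identity and the formula for $B$. The contraction property and (A.4) are properties of conditional expectations. By uniqueness of Fourier transforms, $\Gamma w=0$ if and only if $Bw=0$. Now apply (A.4). ∎

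**Lemma 2.** *(a) Let distributions $Q_n$ of $O$ converge weakly to $Q$, where $Q(I=\mathbf 1)>0$. Suppose that either $Q_n=Q$ for all $n$, or $X$ given $I=\mathbf 1$ has a density under $Q$. Let $M_n$ be $M$ under $Q_n$. If $|M_n(\vartheta_n)|_1\to0$, then a subsequence of $\vartheta_n$ converges to some $\vartheta\in\Theta$, and $Q=Q(g_\vartheta,r)$ for some mechanism $r$.*

*(b) If $f$ is a density and $Q(f,m)=Q(g_\vartheta,r)$, then $f=g_\vartheta$ almost everywhere on $\{m_{\mathbf 1}>0\}$.*

Part (a) uses a convergence-of-types argument. Part (b) is a version of the uniqueness result of Gill, van der Laan and Robins (1997).

*Proof.* (a) The characteristic functions of $Y(\vartheta_n)$ converge to $\psi_0$ locally in $L^1$. Hence $Y(\vartheta_n)$ converges weakly to the standard normal distribution.

Let $X_n'$ and $X'$ be distributed as $X$ given $I=\mathbf 1$ under $Q_n$ and $Q$. The vectors $\vartheta_n^{-1}(X_n')$ are tight. Each weak limit is bounded by a multiple of the standard normal distribution, so it has a density.

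The vector $X'$ is not concentrated on a hyperplane. This is clear if it has a density. If $Q_n=Q$ and it were, then each $\vartheta_n^{-1}(X')$, and hence each weak limit, would be concentrated on a hyperplane.

Suppose that the affine maps $\vartheta_n^{-1}$ are unbounded. After division by their norms, a subsequence converges to a nonzero affine map that vanishes almost surely at $X'$, which is impossible. So a subsequence of $\vartheta_n^{-1}$ converges. The limit maps $X'$ to a vector with a density and is therefore invertible. It equals $\vartheta^{-1}$ for some $\vartheta\in\Theta$.

By continuity, $Y(\vartheta)$ is standard normal under $Q$. By Lemma 1, the distribution with density $g_\vartheta$ is thus the sum over $a$ of the measures $Q(I=a,X_a\in\cdot)$, each extended by the conditional distribution under $g_\vartheta$. Every summand is dominated by the sum. Hence $Q(I=a,X_a\in\cdot)$ has a density $r_ag_{\vartheta,a}$, and $\sum_ar_a=1$ almost everywhere.

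(b) We have $m_af_a=r_ag_{\vartheta,a}$ almost everywhere. Therefore
$$\sum_a\int m_a\frac{(f_a-g_{\vartheta,a})^2}{g_{\vartheta,a}}\,\mathrm dx_a=\sum_a\int(r_af-2m_af+m_ag_\vartheta)\,\mathrm dx=1-2+1=0.$$
The term with $a=\mathbf 1$ gives the claim. ∎

Call a sequence $(f_n,m_n)$ with $f_n=g_{\vartheta_n}+u_n$ *regular* if

- $\vartheta_n\to\vartheta_\infty\in\Theta$, $\|u_n\|_1\to0$ and $f_n\le Cg_{\vartheta_n}$;
- $m_n$ converges weak-$*$ in $L^\infty$ to a mechanism $m$ with $\int m_{\mathbf 1}g_{\vartheta_\infty}>0$.

Then $Q(f_n,m_n)\to Q(g_{\vartheta_\infty},m)$ weakly, and all moments are bounded. By weak-$*$ compactness, every sequence in $\mathfrak N$ has a regular subsequence with $u_n=0$. Along a regular sequence, $M_n$ denotes $M$ under $Q(f_n,m_n)$, and $S,\Gamma,\Pi$ refer to $(\vartheta_\infty,m)$. Put $G_n=V_n-\sqrt N M_n$.

The vector $Y(\vartheta)$ is affine in $(X_I,\xi)$, with coefficients that are smooth in $\vartheta$. With $\Lambda=1+|X_I|+|\xi|$, we therefore have
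$$|\partial^j\psi(Y(\vartheta))|_\beta\le C(1+\beta)^{|j|}\Lambda^{|j|}\tag{A.5}$$
on compact subsets of $\Theta$. For fixed $\beta$, it follows that each derivative of $M_n$ is bounded on any closed ball in $\Theta$. By (A.1), the suprema of $|G_n|_\beta$ and $|\nabla G_n|_\beta$ over such a ball are $O_P(1)$.

**Lemma 3.** *Consider a regular sequence. For fixed $\beta$, the derivative $M_n'(\vartheta_n):\mathbb R^k\to\mathbb H_\beta$ converges to the injective map $Dv=-\Gamma\langle v,S\rangle$. Moreover, there are nonrandom points $\vartheta_n^\dagger$ with $|\vartheta_n^\dagger-\vartheta_n|\le C\|u_n\|_1$ such that $P(C_n\subset U_n)\to1$, where $U_n$ is the closed ball of radius $\delta_n$ about $\vartheta_n^\dagger$.*

*Proof.* Weak convergence and (A.5) show that $M_n'(\vartheta_n)$ converges to the derivative $D$ of $M$ at $\vartheta_\infty$ under $Q(g_{\vartheta_\infty},m)$. For every $\vartheta$, we have $\mathrm E\psi(Y(\vartheta))=\psi_0$ under $Q(g_\vartheta,m)$. The score of this family is $\mathrm E(S(X)\mid O)$. Differentiating the identity and using Lemma 1 gives $Dv+\Gamma\langle v,S\rangle=0$.

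If $Dv=0$, then by Lemma 1 the polynomial $\langle v,S\rangle$ vanishes almost everywhere on $\{m_{\mathbf 1}>0\}$. Hence $v=0$.

Take $\beta=1$. Since the second derivatives are bounded, there is a closed ball $U\subset\Theta$ about $\vartheta_\infty$ such that, for large $n$,
$$|M_n(\vartheta)-M_n(\vartheta')|_1\ge c|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in U.$$
Two normal densities that agree on a set of positive measure are equal. Lemma 2 therefore gives $\liminf_n\inf_{\vartheta\notin U}|M_n(\vartheta)|_1>0$. By (A.2), $P(C_n\subset U)\to1$.

Let $\vartheta_n^\dagger$ minimize $|M_n|_1$ on $U$. Then $c|\vartheta-\vartheta_n^\dagger|\le2|M_n(\vartheta)|_1$ for $\vartheta\in U$. At $\vartheta=\vartheta_n$, the right side is at most $2\|u_n\|_1$. On $C_n\cap U$, it is at most
$$2N^{-1/2}\Big(1+\sqrt{\log n}+\sup_U|G_n|_1\Big)=o_P(\delta_n).\qquad∎$$

**Lemma 4.** *Consider case (A) and a regular sequence with $\|u_n\|_1=O(n^{-1/2})$. The distribution function $F$ of $|\Pi V|_\beta^2$ is continuous, and*
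$$T_n=|\Pi V_n(\vartheta_n)|_\beta^2+o_P(1),\qquad p_n=1-F(T_n)+o_P(1).$$

*Proof.* The elements $\psi(y)$ are linearly independent and depend continuously on $y$. So the covariance operator of $V$ has infinite rank, $\Pi V$ is nondegenerate, and $F$ is continuous.

We have $V_n(\vartheta_n)=O_P(1)$ in $\mathbb H_1$ and $\mathbb H_\beta$. Hence $\vartheta_n\in C_n\subset U_n$ with probability tending to one. Let $D_n=M_n'(\vartheta_n)$, and let $\Pi_n$ project onto the orthogonal complement of its range. Uniformly in $\vartheta\in U_n$, Taylor's formula gives
$$V_n(\vartheta)=V_n(\vartheta_n)+\sqrt N D_n(\vartheta-\vartheta_n)+O_P(\delta_n+\sqrt n\,\delta_n^2)=O_P(\log n).$$

By (A.1) and (A.5), the derivative of $\ell^{-1}\sum_{i>N}\psi(Y_i(\vartheta))$ equals $D_n+O_P(\ell^{-1/2}+\delta_n)$, uniformly on $U_n$. The map $A\mapsto\mathrm{id}-A(A^*A)^{-1}A^*$ is Lipschitz near the injective map $D$. Thus $\sup_{U_n}\|\widehat\Pi(\vartheta)-\Pi_n\|=O_P(n^{-1/4})$ and $\|\Pi_n-\Pi\|\to0$. Since $\Pi_nD_n=0$, we obtain
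$$\sup_{\vartheta\in U_n}|\widehat\Pi(\vartheta)V_n(\vartheta)-\Pi V_n(\vartheta_n)|_\beta=o_P(1).$$
This proves the expansion of $T_n$.

Finally, $V_n^*\to V$ in distribution by the central limit theorem in Hilbert spaces, and $\mathrm E|V_n^*|_\beta^2\le1$. As $F$ is continuous, the $P^*$-distribution functions of $|\widehat\Pi(\vartheta)V_n^*|_\beta^2$ converge to $F$ in probability, uniformly in their argument and in $\vartheta\in U_n$. This proves the expansion of $p_n$. ∎

In case (B), put $\tau=\beta^{-d/2}$. Each of $\tau$, $1/(n\tau)$ and $\beta\delta_n$ is eventually bounded by a negative power of $n$. Let $q_\vartheta$ be the density of $Y(\vartheta)$ minus the standard normal density, so that $M_n(\vartheta)=\int\psi\,q_\vartheta$.

**Lemma 5.** *Consider case (B) and a regular sequence in which $u_n$ vanishes outside $\{|x|\le R\}$. Put $\varrho=\|u_n\|_2+\delta_n$. For large $n$ and all $\vartheta\in U_n$,*
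$$\|q_\vartheta\|_2\le C\varrho,\qquad|M_n(\vartheta)|_\beta^2\le C\tau^2\varrho^2.$$
*If also $(f_n,m_n)\in\mathfrak F(\delta_n)$ and $\varrho\beta^s\to\infty$, then $|M_n(\vartheta)|_\beta^2\ge c\tau^2\varrho^2$.*

*Proof.* By Lemma 3, $|\vartheta-\vartheta_n|\le C\varrho$, and $\varrho\to0$ since the $u_n$ are uniformly bounded. Write
$$w=\frac{f_n}{g_\vartheta}-1=\frac{u_n}{g_\vartheta}+w_0,\qquad|w_0(x)|=\Big|\frac{g_{\vartheta_n}(x)}{g_\vartheta(x)}-1\Big|\le C\varrho(1+|x|^2)e^{C\varrho|x|^2}.\tag{A.6}$$
Then $\|w\|_{L^2(g_\vartheta)}\le C\varrho$.

Let $B$ belong to $(\vartheta,m_n)$. By (A.3), the density of $\vartheta(Y(\vartheta))$ is $g_\vartheta+v$ with $v=g_\vartheta Bw$. Since $B$ is a contraction, $\|v\|_2\le C\varrho$. Moreover, $|\widehat q_\vartheta(L^\top t)|=|\widehat v(t)|$ and
$$|M_n(\vartheta)|_\beta^2=(2\pi)^{-d/2}\tau^2\int|\widehat q_\vartheta(t)|^2e^{-|t|^2/(2\beta^2)}\,\mathrm dt.\tag{A.7}$$
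The upper bounds follow from Plancherel's theorem.

For the lower bound, let $A$ be the $L^2$ norm of $f_n-g_\vartheta$ on $\{|x|\le2R\}$. On the shell $\{R<|x|\le2R\}$, we have $f_n=g_{\vartheta_n}$. As a map into $L^2$ of this shell, $\vartheta\mapsto g_\vartheta$ is continuously differentiable with injective derivative. Hence $A\ge c|\vartheta-\vartheta_n|$, and
$$\varrho/2\le\|u_n\|_2\le A+C|\vartheta-\vartheta_n|\le CA.$$
By (A.4), $\int vw\ge c\varepsilon A^2\ge c\varrho^2$.

Choose a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on a large ball containing $\{|x|\le R\}$. By (A.6), a fixed such $\chi$ makes $\|(1-\chi)w\|_{L^2(g_\vartheta)}/\varrho$ as small as we wish for all large $n$. The Cauchy–Schwarz inequality then gives $\int v\chi w\ge c\varrho^2$.

Since $\chi$ is fixed, we also have $\|\chi w\|_2\le C\varrho$ and $\|\chi w\|_{(s)}\le C$. Splitting Plancherel's formula at $|t|=\beta$ yields
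$$c\varrho^2\le\int v\chi w\le C\varrho\Big(\int_{|t|\le\beta}|\widehat v|^2\Big)^{1/2}+C\varrho\beta^{-s}.$$
No smoothness of $v$ is used here. As $\beta^{-s}=o(\varrho)$, we get $\int_{|t|\le\beta}|\widehat v|^2\ge c\varrho^2$. Now use (A.7). ∎

**Lemma 6.** *Under the first set of conditions in Lemma 5, put*
$$\bar\psi_i(\vartheta)=\psi(Y_i(\vartheta))-\mathrm E\psi(Y(\vartheta)),\qquad W_n(\vartheta)=\frac1n\sum_{i\ne i'}\langle\bar\psi_i(\vartheta),\bar\psi_{i'}(\vartheta)\rangle_\beta.$$
*Then $W_n(\vartheta_n^\dagger)=O_P(\tau)$ and*
$$\sup_{\vartheta\in U_n}\big|T_n(\vartheta)-1-n|M_n(\vartheta)|_\beta^2-W_n(\vartheta_n^\dagger)\big|=o_P(\tau)+O_P\big((\sqrt n\,\tau^2+\tau)\varrho\log n\big).$$

*Proof.* We first show that, for each $p\ge0$,
$$\mathrm E\big(\Lambda^p;\,Y(\vartheta)\in\mathrm dy\big)\le C\,\mathrm dy,\qquad\vartheta\in U_n.\tag{A.8}$$
On $\{I=a\}$, the density of $(X_a,\xi)$ multiplied by $\Lambda^p$ is at most $Ce^{-c(|x_a|^2+|\xi|^2)}$. The map $(x_a,\xi)\mapsto Y(\vartheta)$ is an affine surjection onto $\mathbb R^d$ that depends continuously on $\vartheta$. The image of the dominating Gaussian measure therefore has a uniformly bounded density, which proves (A.8).

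Now expand
$$T_n(\vartheta)=n|M_n(\vartheta)|_\beta^2+\frac1n\sum_i|\bar\psi_i(\vartheta)|_\beta^2+2\sum_i\langle M_n(\vartheta),\bar\psi_i(\vartheta)\rangle_\beta+W_n(\vartheta).$$
By (A.8), $\sup_y\mathrm EK_\beta(y-Y(\vartheta))\le C\tau^2$. So the second term is $1+O(\tau^2)$.

For the third term, note that $\langle M_n(\vartheta),\psi(y)\rangle_\beta=(K_\beta*q_\vartheta)(y)$. Young's inequality and Lemma 5 give
$$\|K_\beta*q_\vartheta\|_\infty\le C\tau\varrho,\qquad\|K_\beta*q_\vartheta\|_2\le C\tau^2\varrho.$$
The centered summands are thus bounded by $C\tau\varrho$, and by (A.8) they have variance at most $C\tau^4\varrho^2$. Apply Bernstein's inequality on an $n^{-3}$-net of $U_n$ with $O(n^{3k})$ points. With probability tending to one, the sum is at most $C(\sqrt n\,\tau^2+\tau)\varrho\log n$ in absolute value on the net. By (A.5), its Lipschitz constant is $O_P(n\beta)$. Passing from the net to $U_n$ costs $O_P(\beta/n^2)=o_P(\tau)$.

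The kernel of $W_n(\vartheta)$ is the second Hoeffding projection of $K_\beta(Y_1(\vartheta)-Y_2(\vartheta))$, regarded as a function of $(O_1,\xi_1)$ and $(O_2,\xi_2)$. This projection is an $L^2$ contraction and commutes with differentiation in $\vartheta$. The chain rule gives
$$|\partial^jK_\beta(Y_1(\vartheta)-Y_2(\vartheta))|\le C(\beta\Lambda_1\Lambda_2)^{|j|}e^{-\beta^2|Y_1(\vartheta)-Y_2(\vartheta)|^2/4}.$$
By (A.8), $\mathrm E|\partial^jW_n(\vartheta)|^2\le C\beta^{2|j|}\tau^2$. For $j=0$, this shows $W_n(\vartheta_n^\dagger)=O_P(\tau)$. Applying (A.1) to $\nabla W_n$ on $U_n$ and using $\beta\delta_n\to0$, we obtain
$$\sup_{U_n}|W_n(\vartheta)-W_n(\vartheta_n^\dagger)|=O_P(\beta\delta_n\tau)=o_P(\tau).\qquad∎$$

The last lemma concerns complete data. Its first part is known; see Li and Yuan (2024).

**Lemma 7.** *In case (B), $T_n^*=|V_n^*|_\beta^2$ satisfies $2^{-1/2}(2\beta)^{d/2}(T_n^*-1)\overset d\to\mathcal N(0,1)$. For large $n$ and $1\le z\le\log n$,*
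$$P^*(T_n^*\ge1+C\tau\sqrt z)\le Ce^{-z}.$$

*Proof.* As above, $T_n^*=1+O(\tau^2)+W^*$. Here $W^*=n^{-1}\sum_{i\ne i'}H(Z_i,Z_{i'})$, the $Z_i$ are independent and standard normal, and $H$ is the doubly centered version of $K_\beta$. We have
$$|H|\le2,\qquad\sup_y\mathrm E|H(y,Z_1)|\le C\tau^2,\qquad\mathrm EH^2=(1+4\beta^2)^{-d/2}+O(\tau^4).$$
In particular, the integral operator with kernel $H$ has norm $\|H\|_{\rm op}\le C\tau^2$, and $\mathrm EW^{*2}\sim2(2\beta)^{-d}$.

Only graphs without a vertex of degree one contribute to the fourth moment. Grouping them by two, three and four vertices gives
$$\mathrm EW^{*4}=3(\mathrm EW^{*2})^2+O(\tau^2/n^2+\tau^4/n+\tau^6)=3(\mathrm EW^{*2})^2+o(\tau^4).$$
By de Jong (1987), a standardized degenerate $U$-statistic of order two in identically distributed independent variables is asymptotically normal if its fourth moment tends to three. This proves the first claim.

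The inequality of Giné, Latała and Zinn (2000) for bounded degenerate kernels states that, with probability at least $1-Ce^{-z}$,
$$n|W^*|\le C\Big(n\|H\|_{L^2}\sqrt z+n\|H\|_{\rm op}z+\sqrt n\sup_y\|H(y,\cdot)\|_{L^2}z^{3/2}+\|H\|_\infty z^2\Big).$$
For $1\le z\le\log n$, the right side is at most $Cn\tau\sqrt z$. ∎

**Proof of Theorem 1.** The first claim follows from Lemma 1. It gives $\mathrm E|V_n(\vartheta)|_1\le1$. Changing one $Y_i(\vartheta)$ changes $|V_n(\vartheta)|_1$ by at most $\sqrt{2/N}$. McDiarmid's inequality yields $P(|V_n(\vartheta)|_1>1+x)\le e^{-x^2}$, and we take $x=\sqrt{\log n}$. The last claim is Lemma 3 with $u_n=0$, where $\vartheta_n^\dagger=\vartheta_n$. ∎

**Proof of Theorem 2.** The convergence follows from (A.2) and $N/n\to1$. If $\mathcal L(O)\in\mathfrak Q_0$, then $\kappa=0$ by Lemma 1. The converse is Lemma 2(a) with $Q_n=Q$.

Now suppose that $m_{\mathbf 1}(X)>0$ almost surely and $Q(\mathcal L(X),m)=Q(g_\vartheta,r)$. Then the measure $m_{\mathbf 1}\,\mathrm d\mathcal L(X)$ is absolutely continuous, so $X$ has a density $f$. By Lemma 2(b), $f=g_\vartheta$ almost everywhere on a set over which $f$ integrates to one. Hence $H_0$ holds. ∎

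**Proof of Theorem 3.** Take a regular sequence with $u_n=0$. By Theorem 1, $V_n(\vartheta_n)$ has the distribution of $V_n^*$. Lemma 4 gives (a).

In case (B), Lemmas 5 and 6 with $\varrho=\delta_n$ give
$$\sup_{U_n}|T_n(\vartheta)-T_n(\vartheta_n)|=o_P(\tau)+O_P(\tau^2\log^2n+\tau\delta_n\log n)=o_P(\tau).$$
Since $P(\vartheta_n\in C_n\subset U_n)\to1$, we have $T_n=T_n(\vartheta_n)+o_P(\tau)$. Lemma 7 gives (b). ∎

**Proof of Theorem 4.** (a) Let $\vartheta$ be the true parameter. By Lemma 1, applied to each observation, $Y_1(\vartheta),\dots,Y_N(\vartheta)$ are independent and standard normal. They are also independent of $\widehat\Pi(\vartheta)$. Hence $P(p_n(\vartheta)\le x)\le x$ for $x\ge0$. For $\alpha<1/n$, the test never rejects. Otherwise,
$$P(p_n\le\alpha)\le P(\vartheta\notin C_n)+P(p_n(\vartheta)\le\alpha-1/n)\le\alpha.$$

(b) Take a regular sequence with $u_n=0$. In case (A), Lemma 4 shows that $p_n$ converges weakly to the uniform distribution on $[0,1]$. In case (B), the same follows from Theorem 3(b) and Lemma 7. Pólya's theorem gives uniformity in $\alpha$.

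(c) By Theorem 2, $\kappa>0$. So $C_n$ is almost surely empty for all large $n$. ∎

**Proof of Theorem 5.** The sequence is regular, and Lemma 4 applies. By (A.3), $\sqrt nM_n(\vartheta)=\Gamma h$, and $Y(\vartheta)$ is within total variation distance $O(n^{-1/2})$ of the standard normal distribution. Coupling the summands gives $\mathrm E|G_n(\vartheta)-V_n^*|_\beta^2\to0$. Hence $V_n(\vartheta)\overset d\to V+\Gamma h$. This proves the limit of $T_n$. The limiting power is $P(|\Pi V+\Pi\Gamma h|_\beta^2>x_\alpha)$, where $F(x_\alpha)=1-\alpha$.

Let $\Pi\Gamma h\ne0$, and expand in an eigenbasis of the covariance operator of $\Pi V$. The coordinates are independent, and a shift makes each squared coordinate stochastically larger. A coordinate with variance zero has shift zero, because $Bh$ has mean zero. So some coordinate with positive variance is shifted, which strictly lowers the distribution function of its square on $(0,\infty)$. The other unshifted squares sum to less than $x_\alpha$ with positive probability. Therefore the limiting power exceeds $\alpha$.

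Let $\Pi\Gamma h=0$. By Lemma 1, there is a $v\in\mathbb R^k$ with $\mathrm E(h(X)\mid O)=\mathrm E(\langle v,S(X)\rangle\mid O)$ under $Q(g_\vartheta,m)$. Relative to this distribution, the alternative has density $1+\mathrm E(h(X)\mid O)/\sqrt n$, which is at least $1/2$ for large $n$. The density of $Q(g_{\vartheta+v/\sqrt n},m)$ differs from it by $o(n^{-1/2})$ in $L^2$. The chi-square distance between the two is thus $o(1/n)$, and the total variation distance between their $n$-fold products tends to zero. The second distribution belongs to $\mathfrak Q_0$, which proves the claim. ∎

**Proof of Theorem 6.** The level in (c) follows from Theorem 4(a) and Bonferroni's inequality. We prove the power statements in (a) and (c) together. Put $\lambda_n=1$ in (a) and $\lambda_n=\sqrt{\log\log n}$ in (c). In (c), choose $\beta\in\mathcal B_n$ within a factor two of $(n/\lambda_n)^{2/(4s+d)}$. Since $4s+d>4$, both choices of $\beta$ belong to case (B).

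Take $(f_n,m_n)\in\mathfrak F(\varrho_n)$. By compactness and Rellich's theorem, we may assume that $\vartheta_n\to\vartheta_\infty$, that $m_n\to m$ weak-$*$, and that $u_n\to u$ in $L^2$ and $L^1$.

Suppose first that $u\ne0$. If $\inf_\Theta|M_n|_1\to0$ along a subsequence, Lemma 2 gives $g_{\vartheta_\infty}+u=g_\vartheta$ almost everywhere on $\{|x|\le2R\}$ for some $\vartheta$. On the shell where $u$ vanishes, this forces $\vartheta=\vartheta_\infty$. Then $u=0$, a contradiction. By (A.2), $P(C_n=\emptyset)\to1$, and both tests reject with probability tending to one.

Now suppose that $u=0$, so that the sequence is regular. With $\varrho=\|u_n\|_2+\delta_n$, we have
$$\varrho\beta^s\to\infty,\qquad\delta_n/\varrho\to0,\qquad n\tau\varrho^2/\lambda_n\asymp(\varrho\beta^s)^2\to\infty.$$
In particular, $\tau=o(n\tau^2\varrho^2)$. For large $n$,
$$\frac{(\sqrt n\,\tau^2+\tau)\varrho\log n}{n\tau^2\varrho^2}\le\frac{\delta_n}\varrho+\frac{\log n}{\sqrt{n\tau}}\longrightarrow0.$$
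Lemmas 3, 5 and 6 therefore give $P(T_n\ge1+cn\tau^2\varrho^2)\to1$. Thus $(T_n-1)/(\tau\lambda_n)\to\infty$ in probability.

In (a), Lemma 7 gives $p_n\to0$ in probability. In (c), Lemma 7 with $z=2\log\log n$ gives $p_{n,\beta}\le1/n+C/\log^2n$ with probability tending to one. Since $|\mathcal B_n|=O(\log n)$, we get $p_n^{\rm ad}\to0$ in probability.

For (b), fix $\vartheta\in\Theta_0$ and split a cube inside $\{|x|\le R\}$ into $J^d$ equal cells, where $J=\lfloor c\varrho_n^{-1/s}\rfloor$. Take a nonzero smooth function with compact support and integral zero. Place a rescaled copy $e_j$ in each cell, normalized by $\|e_j\|_2^2=\varrho_n^2J^{-d}$.

For signs $\sigma_j$, the function $u_\sigma=\sum_j\sigma_je_j$ satisfies
$$\|u_\sigma\|_2=\varrho_n,\qquad\|u_\sigma\|_\infty\le C\varrho_n,\qquad\|u_\sigma\|_{(s)}\le C\varrho_nJ^s.$$
The last bound is direct for integer $s$ and follows otherwise by interpolation. For small $c$ and large $n$, all densities $g_\vartheta+u_\sigma$ are therefore admissible in $\mathfrak F(\varrho_n)$.

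Put $a_j=\int e_j^2/g_\vartheta\le C\varrho_n^2J^{-d}$, and let $\sigma,\sigma'$ be independent vectors of uniform random signs. The complete-data likelihood ratio of the mixture over $\sigma$ has second moment
$$\mathrm E\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp\big(Cn^2\varrho_n^{4+d/s}\big)\longrightarrow1.$$
Hence the total variation distance between the mixture and the null distribution tends to zero. Applying the same mechanism to both cannot increase this distance. ∎

## References

Aleksić, D. G., & Milošević, B. (2024). To impute or not? Testing multivariate normality on incomplete dataset: Revisiting the BHEP test. *Journal of Applied Statistics*. arXiv:2404.07136.

Baringhaus, L., & Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. *Metrika*, 35, 339–348.

Berger, R. L., & Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89, 1012–1016.

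Chaudhuri, S., & Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics*, 164, 239–251.

Chérief-Abdellatif, B.-E., & Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. *Journal of Econometrics*, 133, 443–477.

Gaigall, D., & Wübbolding, P. (2026a). A BHEP test for multivariate normality on incomplete data. arXiv:2607.03335.

Gaigall, D., & Wübbolding, P. (2026b). A unified approach for testing in Hilbert spaces on incomplete data. arXiv:2607.13209.

Gill, R. D., van der Laan, M. J., & Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics* (pp. 255–294). Springer.

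Giné, E., Latała, R., & Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* (pp. 13–38). Birkhäuser.

Gourieroux, C., Monfort, A., Renault, E., & Trognon, A. (1987). Simulated residuals. *Journal of Econometrics*, 34, 201–252.

Henze, N., & Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. *Communications in Statistics – Theory and Methods*, 19, 3595–3617.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 333–337.

Ingster, Yu. I. (2000). Adaptive chi-square tests. *Journal of Mathematical Sciences*, 99, 1110–1119.

Li, T., & Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *Journal of Machine Learning Research*, 25. arXiv:1909.03302.

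Morikawa, K., Kano, Y., & Sugasawa, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63, 581–592.

Zou, Y., Hu, H., Kremling, G., & Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.
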